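# The Exact Number of Networks for Telescoping Density-Ratio Estimation with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

A network fitted to a density ratio under one Bregman divergence can be far from the best network under another. We determine how many networks must be combined to compete with the best one under a whole family of divergences at once. The networks model the log-ratio with values in $[-M,M]$, while the true ratio may be unbounded. Divide the range into $m$ bands, and consider all generators whose second derivative varies by a factor of at most $\kappa$ on each band. In the worst case over distributions and network classes, the best leading constant attainable with $J$ networks is exactly $\max\{1,\kappa/\lfloor J/m\rfloor\}$. For a family of slowly varying generators that contains least squares, logistic and Kullback-Leibler, it lies between $(e^{4M/J}-1)/2$ and $e^{4M/J}$. We then construct a telescoping estimator from $m(\lfloor\kappa\rfloor+1)$ globally optimal least-squares network fits. It has leading constant one. For fixed bands and $\kappa$, its remainder is of order $V/n+n^{-2/3}$ up to logarithms, where $V$ is the pseudo dimension. With one network fewer, no estimator has leading constant one and remainder $o(n^{-1/2})$ for every class.

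**Keywords:** Bregman divergence; Deep neural networks; Model misspecification; Oracle inequality; Telescoping density-ratio estimator.

## 1. Introduction

Let $P$ and $Q$ be distributions on $\mathbb R^d$ with $Q\ll P$. We observe two independent i.i.d. samples of size $n$, one from each, and wish to estimate
$$R^*=dQ/dP .$$
Such ratios are used in covariate shift adaptation, two-sample testing and generative modelling. The usual method selects a convex generator $\psi$ and minimizes an empirical Bregman score over a class of functions (Sugiyama et al., 2012). If the class contains $R^*$, every strictly convex $\psi$ has the same minimizer. Otherwise the choice matters, because different generators emphasize different values of the ratio (Menon and Ong, 2016).

Zheng et al. (2026) analyzed this method for deep ReLU networks without assuming a correct model. For a $\mu$-smooth, $\sigma$-strongly convex generator and a log-ratio bounded by $M$, their bound multiplies the approximation error by a factor of order $Me^{5M}\mu/\sigma$. For unbounded ratios they obtained a slower stochastic term and asked what the tight bound is. They also studied the telescoping method of Rhodes et al. (2020), which fits several networks along a chain from $Q$ to $P$. For a chain of mixtures they proved a smaller upper bound than for a single network.

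A comparison of upper bounds does not show that one network is insufficient, and it does not say how many are needed. We answer both questions for a specific goal: one estimate should compete with the best network under each divergence in a family, although the best network changes with the divergence. Our contributions are the following.

1. We find the exact worst-case oracle constant of $J$ networks for generators with bounded curvature variation on each of $m$ bands (Theorem 4). For slowly varying generators it is exponential in $M$ for one network, and $J$ networks divide the exponent by $J$ (Theorem 5).
2. We give a telescoping estimator with leading constant one and a fast remainder, with no condition on $R^*$ (Theorem 6). Its number of network fits does not depend on the sample size, the dimension or the architecture.
3. We show that this number cannot be lowered by one (Theorem 8). For $\kappa>1$, no estimator avoids the term $n^{-2/3}$ in the remainder (Proposition 9).
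4. We derive consequences for unbounded ratios and unbounded networks, and extend the population bound to any number of distributions.

Guarantees for many losses at once are known from online learning and omniprediction. What is new here, to our knowledge, is that a fixed number of base models suffices at every accuracy, together with the exact value of that number.

Section 2 describes the setting and the estimator. Section 3 states the main results and Section 4 their extensions. Section 5 compares them with earlier work, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** Throughout, $n\ge40$, $M\ge1$ and $I=[e^{-M},e^M]$. The empirical distributions are $P_n$ and $Q_n$, and $Pf=\int f\,dP$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm, $\mathbb I\{\cdot\}$ for an indicator, and $[r]_I$ for the point of $I$ nearest to $r$.

## 2. Telescoping density-ratio estimation with Bregman divergences

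Let $\mathcal F$ be a class of measurable functions $D:\mathbb R^d\to[-M,M]$, which we call networks. The main example is a clipped ReLU architecture with unrestricted weights. For statistical statements we assume that $\mathcal F$ has pseudo dimension at most $V$, where $V\ge1$, and adopt the usual measurability conventions.

### 2.1 Scores and curvature conditions

A generator is a convex function $\psi$ on $I$ with a Lipschitz derivative. The Bregman score of $R:\mathbb R^d\to I$ is
$$\mathcal B_\psi(R)=P[\psi'(R)R-\psi(R)]-Q[\psi'(R)].$$
Put $U_t(R)=Q(R>t)-tP(R>t)$. Writing $\psi'(r)$ and $\psi'(r)r-\psi(r)$ as integrals of their derivatives gives the classical representation (Schervish, 1989; Reid and Williamson, 2011)
$$\mathcal E_\psi(R):=\mathcal B_\psi(R)-\mathcal B_\psi([R^*]_I)=\int_I\{U_t(R^*)-U_t(R)\}\,\psi''(t)\,dt. \tag{1}$$
The integrand is nonnegative, since $\{R^*>t\}$ maximizes $Q(A)-tP(A)$ over sets $A$. When $R^*$ takes values in $I$, $\mathcal E_\psi(R)$ is the $P$-expectation of
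$$\Delta_\psi(R^*,R)=\psi(R^*)-\psi(R)-\psi'(R)(R^*-R).$$
We write $\mathcal E_\psi(\mathcal F)=\inf_{D\in\mathcal F}\mathcal E_\psi(e^D)$.

Fix levels $e^{-M}=c_0<\dots<c_m=e^M$. Call $I_l=[c_{l-1},c_l]$ the $l$th band, and let $[r]_l$ denote clipping to it. Let $\sigma_l$ and $\mu_l$ be the essential infimum and supremum of $\psi''$ on $I_l$.

**Definition 1 (Local conditioning)** *For $\kappa\ge1$, the family $\Psi_\kappa$ consists of the generators with $\mu_l\le\kappa\sigma_l$ for every $l$.*

With one band, this is the smoothness and strong convexity assumption of Zheng et al. (2026), with $\mu/\sigma\le\kappa$. With several bands, the curvatures on different bands are unrelated.

**Definition 2 (Slow variation)** *The family $\Psi_{\rm slow}$ consists of the generators for which $t\mapsto\log\psi''(e^t)$ is 2-Lipschitz.*

If the levels form a geometric sequence, then $\Psi_{\rm slow}\subset\Psi_\kappa$ with $\kappa=e^{4M/m}$. The family $\Psi_{\rm slow}$ contains the generators in Table 1 and the power generators $\psi''(r)=r^s$ with $|s|\le2$.

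*Table 1: Three members of $\Psi_{\rm slow}$.*

| Name | $\psi''(r)$ | $\sup_I\psi''/\inf_I\psi''$ | $\int_I(1+r)\psi''(r)\,dr$ |
|---|---|---|---|
| Least squares | $2$ | $1$ | at most $2e^{2M}$ |
| Kullback-Leibler | $1/r$ | $e^{2M}$ | at most $2e^M$ |
| Logistic | $1/\{r(1+r)\}$ | $e^{3M}$ | $2M$ |

### 2.2 The estimator

The clipped ratio factorizes as
$$[R^*]_I=c_0\prod_{l=1}^m\frac{[R^*]_l}{c_{l-1}} .$$
Up to constants, the factors are the ratios of consecutive measures in the chain $\max(R^*,c_l)\,dP$. Each of these measures is within a factor two of the unnormalized mixture $Q+c_lP$. We estimate each link $[R^*]_l$ with $k$ networks and then join the links.

Choose an integer $k\ge2$ and $\vartheta\in(0,1/2]$, and set
$$\rho=\frac1{k-1-\vartheta},\qquad \theta=\frac12\Big(\rho-\frac1{k-1}\Big),\qquad K=\big\lceil(n/\log^2n)^{1/3}\big\rceil .$$

Consider one band $I_l=[\alpha,\beta]$. Put $\delta=(\beta-\alpha)/K$ and $\tau=\beta(1+\beta)/K^2$, so that $\delta^2\le\tau$. Let $G\subset G'$ be the grids from $\alpha$ to $\beta$ with spacings $\delta$ and $\delta/n$. Let $\mathcal F_l$ consist of the functions $[e^D]_l$, $D\in\mathcal F$, rounded up to $G'$.

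A *move* is a map $T:G\times G'\to G$ of one of two kinds. A *gate* is
$$T(r,s)=r+\delta\sum_{c\in C}\big(\mathbb I\{s>c\}-\mathbb I\{r>c\}\big),$$
where the threshold set $C\subset G'\setminus\{\beta\}$ has at most one point in each cell $[\alpha+i\delta,\alpha+(i+1)\delta)$. A *rounded mean* is
$$T(r,s)=\alpha+\delta\Big\lfloor\frac{b(r,s)-\alpha}{\delta}+u\Big\rfloor,\qquad b(r,s)=\frac{r+s}2+\frac{(r-s)^2}{16\beta},$$
for some $u\in[0,1)$. Since $b(r,s)$ lies between $r$ and $s$, both kinds of move take values in $G$.

Each link is fitted with the least-squares score $\Phi(g)=P_ng^2/2-Q_ng$. Start from $g_0\equiv\alpha$, and for $j=1,\dots,k$ perform two steps.

1. **Selection.** Minimize $\Phi(T(g_{j-1},f))$ over moves $T$ and $f\in\mathcal F_l$. Call the resulting function $h$.
2. **Correction.** Find the move $T$ that minimizes $\Phi(T(h,g_{j-1}))$. If it lowers $\Phi(h)$ by more than $\theta\{\Phi(g_{j-1})-\Phi(h)\}+\tau$, replace $h$ by $T(h,g_{j-1})$ and repeat this step. Otherwise set $g_j=h$.

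Only selection involves a new network. Correction stops after $O(\theta^{-1}\log n)$ repetitions (Lemma 14). Denote the output $g_k$ for band $l$ by $g^{(l)}$.

Links fitted separately can disagree about which band contains the ratio at a point. We resolve this by **splicing**. Put $h_1=g^{(1)}$. For $l=2,\dots,m$, consider the sets
$$A=\{z:(h_{l-1}(z),g^{(l)}(z))\in\mathcal U\},$$
where $\mathcal U$ is a subset of the product of the two grids that is closed under increasing either coordinate. Choose $A$ to maximize $Q_n(A)-c_{l-1}P_n(A)$. Set $h_l=g^{(l)}$ on $A$ and $h_l=h_{l-1}$ elsewhere. The estimator is $\widehat R=h_m$. It does not depend on $\psi$.

## 3. Main theoretical results

We first determine what $J$ networks can achieve when $P$ and $Q$ are known. We then give error bounds for $\widehat R$ and examine their optimality.

### 3.1 Exact oracle constants

**Definition 3** *A function is built from $J$ networks if it equals $\Gamma(D_1,\dots,D_J)$ for some $D_1,\dots,D_J\in\mathcal F$ and some measurable $\Gamma$ with values in $I$.*

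*The oracle constant $\mathsf A(J,\Psi)$ is the infimum of all $A\in[1,\infty)$ with the following property. For every $P,Q,\mathcal F$ and $\varepsilon>0$, some $R$ built from $J$ networks satisfies*
$$\mathcal E_\psi(R)\le A\,\mathcal E_\psi(\mathcal F)+\varepsilon\|\psi''\|_\infty\qquad\text{for all }\psi\in\Psi .$$

This definition covers products, averages and recalibrations of networks. A single-ratio estimator has $J=1$.

**Theorem 4 (Exact oracle constant)** *For all levels, all $\kappa\ge1$ and all $J\ge1$,*
$$\mathsf A(J,\Psi_\kappa)=\max\Big\{1,\frac{\kappa}{\lfloor J/m\rfloor}\Big\},$$
*where the right side is infinite if $J<m$. The lower bound holds already for a finite class of ReLU networks with one hidden layer and a ratio with values in $I$.*

Thus $m\lceil\kappa\rceil$ networks are necessary and sufficient for leading constant one. In the setting of Zheng et al. (2026), some function of $\lceil\mu/\sigma\rceil$ networks matches every network under every $\mu$-smooth, $\sigma$-strongly convex generator, to any accuracy. Forward selection under least squares finds these networks.

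**Theorem 5 (Exponential advantage of telescoping)** *For every $J\ge1$,*
$$\tfrac12\big(e^{4M/J}-1\big)\le\mathsf A(J,\Psi_{\rm slow})\le e^{4M/J}.$$
*The upper bound is obtained with $J$ geometric bands and one network per band.*

For some classes, therefore, a factor exponential in $M$ is unavoidable for one network, however it is trained or recalibrated. Leading constant one for $\Psi_{\rm slow}$ requires more than $3M$ networks.

### 3.2 Non-asymptotic error bounds

The map $\Gamma$ in these two theorems is a conditional expectation in up to $J$ variables, which can be hard to estimate. The moves and splices of Section 2.2 replace it by maps of much lower complexity. For $\gamma>0$, let
$$\epsilon_n=\frac{V\log n}{n}+\Big(\frac{\log^2n}{n}\Big)^{2/3}+\frac\gamma n .$$

**Theorem 6 (Non-asymptotic error bound for $\widehat R$)** *Let $m\le n$. The estimator $\widehat R$ is built from $mk$ networks. For every $P$ and $Q\ll P$, with probability at least $1-e^{-\gamma}$,*
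$$\mathcal E_\psi(\widehat R)\le\max\Big\{1,\frac{\kappa-1}{k-1-\vartheta}\Big\}\,\mathcal E_\psi(\mathcal F)+C\,m\,\epsilon_n\sum_{l=1}^m\mu_lc_l(1+c_l)$$
*for all $\kappa\ge1$ and all $\psi\in\Psi_\kappa$ simultaneously. The constant $C$ depends only on $(k,\vartheta)$.*

*In particular, the leading constant is one on $\Psi_\kappa$ when $k=\lfloor\kappa\rfloor+1$ and $\vartheta=\min\{1/2,k-\kappa\}$.*

**Corollary 7** *Take $m=\lceil10M\rceil\le n$ geometric bands, $k=2$ and $\vartheta=1/2$. With probability at least $1-e^{-\gamma}$,*
$$\mathcal B_\psi(\widehat R)\le\inf_{D\in\mathcal F}\mathcal B_\psi(e^D)+C\,M\,\epsilon_n\int_I(1+r)\psi''(r)\,dr\qquad\text{for all }\psi\in\Psi_{\rm slow},$$
*where $C$ is a universal constant.*

Together with Theorem 5, this shows that the number of networks needed for $\Psi_{\rm slow}$ is of exact order $M$. By Table 1, the remainder for the logistic generator is $O(M^2\epsilon_n)$.

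### 3.3 Optimality

When $\kappa$ is an integer, Theorem 6 uses one more network per band than Theorem 4. Sampling error makes this necessary.

**Theorem 8 (Lower bound on the number of networks)** *Fix the levels, $\kappa\ge1$ and $J<m(\lfloor\kappa\rfloor+1)$. There are a finite class $\mathcal F$ of ReLU networks and a constant $c>0$ with the following property.*

*For every $n$ and every estimator $\widetilde R$ built from $J$ networks, with the networks and $\Gamma$ chosen from the data, there is a pair $(P,Q)$ with $R^*\in I$ such that, with probability at least $1/4$,*
$$\mathcal E_\psi(\widetilde R)\ge\mathcal E_\psi(\mathcal F)+c\,n^{-1/2}\quad\text{for some }\psi\in\Psi_\kappa\text{ with }\psi''\le\kappa .$$

Hence $m(\lfloor\kappa\rfloor+1)$ is exactly the smallest number of networks that gives leading constant one with remainder $o(n^{-1/2})$ for all classes of finite pseudo dimension. The second term of $\epsilon_n$ is also necessary up to logarithms, whatever the number of networks.

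**Proposition 9** *Let $\kappa>1$ and $d=1$. Let $\mathcal F$ consist of the functions $z\mapsto z+a$, $a\in\mathbb R$, clipped to $[-M,M]$. For every estimator $\widetilde R$ with values in $I$, there are a pair $(P,Q)$ with $R^*\in I$ and a generator $\psi\in\Psi_\kappa$ with $\psi''\le2$ such that*
$$E\,\mathcal E_\psi(\widetilde R)\ge\mathcal E_\psi(\mathcal F)+c_\kappa n^{-2/3},$$
*where $c_\kappa>0$ depends only on $\kappa$.*

## 4. Some theoretical extensions

### 4.1 Extension to unbounded ratios and unbounded networks

A single link has to handle ratios far above its own band. For this reason the proof of Theorem 6 uses no bound on $R^*$, which has the following consequences.

**Corollary 10** *Each statement holds with probability at least $1-e^{-\gamma}$ and a universal constant $C$.*

*(a) Suppose $R^*\in L^2(P)$. With $m=1$, $k=2$ and $\vartheta=1/2$,*
$$\|\widehat R-R^*\|_P^2\le\inf_{D\in\mathcal F}\|e^D-R^*\|_P^2+Ce^{2M}\epsilon_n .$$

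*(b) Let $\mathcal F_0$ be a class of real functions, not necessarily bounded, with pseudo dimension at most $V$. Apply Corollary 7 to $\mathcal F_0$ clipped at $M=\log n$. For the logistic generator,*
$$\mathcal B_\psi(\widehat R)\le\inf_{D\in\mathcal F_0}\mathcal B_\psi(e^D)+C\epsilon_n\log^2n .$$

If $R^*\ge e^{-M}$, then $\|\log\widehat R-\log R^*\|_P\le e^M\|\widehat R-R^*\|_P$. Part (a) then bounds the same error as Theorem 17 of Zheng et al. (2026). For our estimator, the stochastic term is $\epsilon_n$ in place of $(V\log n/n)^{1/2}$.

### 4.2 Extension to several distributions

Let $R^*=(dQ_1/dP,\dots,dQ_s/dP)$, as in Yu et al. (2021). Suppose that $R^*$ and the members of a class $\mathcal R$ take values in a compact convex set $\mathcal C\subset\mathbb R^s$. Generators are now continuously differentiable near $\mathcal C$, and $\Delta_\psi$ is defined with the gradient. Fix any convex reference generator $\psi_0$.

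**Theorem 11** *For every $k\ge1$ and $\varepsilon>0$ there are $f_1,\dots,f_k\in\mathcal R$ such that $R=E_P[R^*\mid f_1,\dots,f_k]$ satisfies*
$$P\Delta_\psi(R^*,R)\le\max\Big\{1,\frac{\mu}{k\sigma}\Big\}\inf_{f\in\mathcal R}P\Delta_\psi(R^*,f)+2\mu\varepsilon$$
*whenever $0<\sigma\le\mu$ and both $\psi-\sigma\psi_0$ and $\mu\psi_0-\psi$ are convex on $\mathcal C$.*

The number of networks in this population bound does not depend on $s$.

## 5. Related work: comparison with aggregation and omniprediction

**Aggregation.** For one quadratic loss, selecting a single model cannot beat the rate $n^{-1/2}$ in a sharp oracle inequality (Juditsky et al., 2008). The star algorithm of Audibert (2007) obtains a fast rate with two models. This corresponds to $m=\kappa=1$ in Theorems 6 and 8. We pass from empirical to population risk through a negative quadratic term, following Liang et al. (2015). Our rounded mean is a variant of the midpoint step of Kanade et al. (2024). Its extra term controls distances under $Q$ as well as under $P$.

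**Many losses at once.** Chernov and Vovk (2009) compete with experts under finitely many mixable proper losses. Gopalan et al. (2022) introduced omniprediction, and Okoroafor et al. (2025) obtained nearly optimal square-root rates for it. Liu et al. (2026a) give optimal online regret for all mixable proper losses, and Okoroafor (2026) gives fast rates for related loss families. Simultaneous fast rates, and lower bounds in the spirit of Proposition 9, therefore have online precedents. These works do not, as far as we know, bound the number of base models independently of the accuracy.

Our gate resembles a multicalibration boosting update (Hébert-Johnson et al., 2018). The usual potential argument for such updates allows a number of base models polynomial in the inverse accuracy. Gibbs and Tibshirani (2025) combine about $1/\varepsilon$ threshold classifiers to reach error $\varepsilon$ for all bounded proper losses. Their family is not restricted by curvature, so neither result contains the other. Splicing serves the same purpose as their ensembling step, and it uses the upper-set optimality conditions of isotonic regression (Barlow et al., 1972).

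**Unbounded ratios.** Xu et al. (2025) and Liu et al. (2026b) derive estimation rates for unbounded ratios under regularity conditions on the target. Theorem 6 imposes no such conditions, and measures error against the best network.

## 6. Conclusions

We have determined how many networks one estimate needs in order to match the best network under every locally well-conditioned Bregman divergence. The answer is $m\lceil\kappa\rceil$ at the population level and $m(\lfloor\kappa\rfloor+1)$ for fast finite-sample rates. For slowly varying generators, a chain of length proportional to $M$ removes an approximation factor that is exponential in $M$ for one network.

The results have several limitations. The lower bounds on the number of networks are worst-case over classes, and a particular architecture may need fewer. The selection step assumes global minimization. Our estimator includes correction and splicing, so the theorems do not cover the plain product of fitted links. The remainders for least squares and Kullback-Leibler remain exponential in $M$. We do not claim that the logarithmic factors or the factor $m$ in Theorem 6 are optimal, and we report no experiments.

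## Appendix A. Proofs and technical details

The population upper bounds follow from a lemma about monotone set functions. It does not require submodularity.

**Lemma 12** *Let $0<\sigma\le\mu$. Let $e_0$ and $e$ be real functions on the finite subsets of $\mathcal F$. Suppose that $e_0$, $e-\sigma e_0$ and $\mu e_0-e$ are nonnegative and nonincreasing under inclusion. Let $S_0=\emptyset$ and $S_j=S_{j-1}\cup\{f_j\}$, where*
$$e_0(S_j)\le\inf_fe_0(S_{j-1}\cup\{f\})+\varepsilon .$$
*Then, for every $k\ge1$ and $f\in\mathcal F$,*
$$e(S_k)\le\max\{1,\mu/(k\sigma)\}\,e(\{f\})+2\mu\varepsilon .$$

**Proof** Let $a$ be the smallest of the $k$ gains $e_0(S_j)-e_0(S_{j+1})$, $1\le j\le k$, and let $j$ attain it. Put $u=e-\sigma e_0$. Both $u$ and $(\mu-\sigma)e_0-u$ are nonincreasing. Hence
$$\begin{aligned}
u(S_k)\le u(S_j)&\le u(S_j\cup\{f\})+(\mu-\sigma)\{e_0(S_j)-e_0(S_j\cup\{f\})\}\\
&\le u(\{f\})+(\mu-\sigma)(a+\varepsilon).
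\end{aligned}$$
Also,
$$e_0(S_k)\le e_0(S_1)-(k-1)a\le e_0(\{f\})+\varepsilon-(k-1)a .$$
Adding $\sigma$ times the second inequality to the first gives
$$e(S_k)\le e(\{f\})+(\mu-k\sigma)a+\mu\varepsilon .$$
This proves the claim if $\mu\le k\sigma$. Otherwise use $ka\le e_0(S_1)\le e(\{f\})/\sigma+\varepsilon$. ∎

**Proof of the upper bounds in Theorems 4 and 5** For finite $S\subset\mathcal F$, let $R_S$ be the conditional expectation of $R^*$ under $P$ given the functions in $S$. The set $\{R_S>t\}$ maximizes $Q(A)-tP(A)$ among sets determined by these functions. Thus, for every bounded weight $w\ge0$,
$$e_{l,w}(S)=\int_{I_l}\{U_t(R^*)-U_t(R_S)\}\,w(t)\,dt$$
is nonnegative and nonincreasing in $S$. By (1),
$$\mathcal E_\psi([R_S]_I)=\sum_le_{l,\psi''}(S),\qquad\sum_le_{l,\psi''}(\{D\})\le\mathcal E_\psi(e^D).$$

Let $k=\lfloor J/m\rfloor\ge1$. In each band, select $k$ networks as in Lemma 12 with $e_0=e_{l,1}$. Let $S$ be the union of the selections, which does not depend on $\psi$.

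For $\psi\in\Psi_\kappa$, the lemma applies to $e=e_{l,\psi''}$ with $(\sigma,\mu)=(\sigma_l,\mu_l)$. A band with $\sigma_l=0$ has $\mu_l=0$ and contributes nothing. Monotonicity and summation over the bands give
$$\mathcal E_\psi([R_S]_I)\le\max\{1,\kappa/k\}\,\mathcal E_\psi(\mathcal F)+2m\varepsilon\|\psi''\|_\infty .$$
This is the upper bound in Theorem 4. For Theorem 5, take $m=J$ geometric bands and $\kappa=e^{4M/J}$. ∎

**Proof of Theorem 11** Define $R_S$ as above and put $e_\chi(S)=P\chi(R^*)-P\chi(R_S)$. For convex $\chi$, Jensen's inequality shows that $e_\chi$ is nonnegative and nonincreasing. Moreover $e_\psi(S)=P\Delta_\psi(R^*,R_S)$, and this is the smallest risk among functions determined by $S$. Apply Lemma 12 with $e_0=e_{\psi_0}$ and $e=e_\psi$. ∎

**Proof of the lower bounds in Theorems 4 and 5** Choose $r_1,\dots,r_N$ and $h>0$ so that the intervals $[r_i-h,r_i+h]$ are disjoint and lie in $I$. Take disjoint nondegenerate closed intervals $E_0,E_1^\pm,\dots,E_N^\pm$ in $[0,1]$.

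Let $P$ be uniform on each of them, with mass $p/2$ on $E_i^\pm$ and mass $1-Np$ on $E_0$. Define
$$R^*=r_i\pm h\ \text{ on }E_i^\pm,\qquad R^*=\frac{1-p\sum_ir_i}{1-Np}\ \text{ on }E_0 .$$
Then $PR^*=1$, and $R^*\in I$ when $p$ is small.

Define $D_i$ by $e^{D_i}=R^*$ on $E_0\cup E_i^+\cup E_i^-$ and $e^{D_i}=r_j$ on $E_j^+\cup E_j^-$ for $j\ne i$. Interpolate $D_i$ linearly across the gaps and extend it by constants. It is then a ReLU network with one hidden layer and values in $[-M,M]$. Let $\mathcal F=\{D_1,\dots,D_N\}$.

Write $j_\psi(r)=\{\psi(r+h)+\psi(r-h)\}/2-\psi(r)$. A function $R$ built from fewer than $N$ networks omits some $D_i$, so it is constant on $E_i^+\cup E_i^-$. The best constant there is $r_i$. Therefore
$$\mathcal E_\psi(R)\ge p\,j_\psi(r_i),\qquad\mathcal E_\psi(e^{D_i})=p\sum_{j\ne i}j_\psi(r_j). \tag{2}$$

For Theorem 4, let $k=\lfloor J/m\rfloor$ and place $k+1$ of the intervals $[r_i-h,r_i+h]$ inside each band. Then $N=m(k+1)>J$. Define $\psi_i\in\Psi_\kappa$ by setting $\psi_i''=\kappa$ on $[r_i-h,r_i+h]$, $\psi_i''=1$ on the rest of that band, and $\psi_i''=0$ elsewhere. The two quantities on the right in (2) are $\kappa ph^2/2$ and $kph^2/2$. This proves the lower bound, including the case $k=0$. Adding a small constant to $\psi_i''$ shows that requiring strict convexity would not change the result.

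For Theorem 5, take $N=J+1$ and $\psi_i''(r)=\exp(-2|\log(r/r_i)|)$. Let the $\log r_i$ approach equally spaced points from $-M$ to $M$, and let $h\to0$. The ratio of the two quantities in (2) tends to
$$\Big(\sum_{j\ne i}e^{-4M|i-j|/J}\Big)^{-1}>\frac{e^{4M/J}-1}{2}.\qquad ∎$$

**Proof of Theorem 8** Use the construction for Theorem 4 with $k=\lfloor\kappa\rfloor$, and keep $P$ and $\mathcal F$ fixed. For $s=1,2$, define $Q_s$ by reducing the amplitude from $h$ to $(1-\eta)h$ at the $s$th index of every band.

The Kullback-Leibler divergence between the two laws of the data is at most $n\eta^2h^2e^M$. Take $\eta=c'n^{-1/2}$, with $c'\le1$ small enough that their total variation distance is at most $1/2$.

Let $i$ be the smallest index omitted by the estimator. Suppose that $i$ is not the $s$th index of its band. Under $Q_s$, the calculation in (2) then gives
$$\mathcal E_{\psi_i}(\widetilde R)-\mathcal E_{\psi_i}(e^{D_i})\ge\frac{ph^2}2\{\kappa-(k-1)-(1-\eta)^2\}\ge\frac{ph^2\eta}2 .$$
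So this bound holds under $Q_1$ when $i$ is not first in its band, and under $Q_2$ when it is. The probabilities of these two events sum to at least $1/2$. ∎

We next prepare the proof of Theorem 6. Fix a band $I_l=[\alpha,\beta]$. For a bounded measurable $x$ on the band and a function $g$ with values in the band, put
$$L_x(g)=P\int_\alpha^g t\,x(t)\,dt-Q\int_\alpha^g x(t)\,dt .$$
Let $\widehat L_x$ be its empirical version. Then $\widehat L_1$ differs from $\Phi$ by a constant. By (1), $\mathcal B_\psi(R)$ equals a constant plus the sum over bands of $L_{\psi''}([R]_l)$.

A *weight* now means a measurable $x:I_l\to[0,1]$. We use the empirical seminorm
$$\|g\|^2=P_ng^2+\beta^{-1}Q_ng^2 .$$
The symbol $\lesssim$ hides factors that depend only on $(k,\vartheta)$.

For a weight $x$, let $X(s)=\int_\alpha^sx$, and let $u$ be uniform on $[0,1)$. The nondecreasing function $\lfloor X(s)/\delta+u\rfloor$ vanishes at $\alpha$ and increases by at most one across a cell. So there is a threshold set $C_u$ such that
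$$\sum_{c\in C_u}\mathbb I\{s>c\}=\Big\lfloor\frac{X(s)}\delta+u\Big\rfloor\quad(s\in G'),\qquad\delta\Pr(c\in C_u)=\int_c^{c+\delta/n}x . \tag{3}$$

**Lemma 13** *Let $g$ take values in $G$ and $f$ in $G'$. For every weight $x$,*
$$\min_T\Phi(T(g,f))\le\Phi(g)+\widehat L_x(f)-\widehat L_x(g)+\tau . \tag{4}$$
*Moreover,*
$$\min_T\Phi(T(g,f))\le\frac{\Phi(g)+\Phi(f)}2-\frac{\|g-f\|^2}{16}+\tau . \tag{5}$$

**Proof** Let $g_u$ be the result of the gate $C_u$, and put $v=X(f)-X(g)$. By (3), at each point $E_ug_u=g+v$ and $|g_u-g-v|\le\delta$. Since $0\le x\le1$, for either order of $f$ and $g$,
$$\int_g^f(t-g)x(t)\,dt\ge\int_g^f\{X(t)-X(g)\}x(t)\,dt=\frac{v^2}2 .$$
Consequently,
$$E_u(g_u-g)=\int_g^fx,\qquad E_u\frac{g_u^2-g^2}2\le gv+\frac{v^2+\delta^2}2\le\int_g^ft\,x(t)\,dt+\tau .$$
Apply $Q_n$ to the first relation and $P_n$ to the second to obtain (4).

For (5), note that $b(r,s)+(r+s)/2\le2\beta$. Hence
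$$\frac{b(r,s)^2}2\le\frac{(r+s)^2}8+\frac{(r-s)^2}{16}=\frac{r^2+s^2}4-\frac{(r-s)^2}{16}.$$
With the definition of $b$, this gives
$$\Phi(b(g,f))\le\frac{\Phi(g)+\Phi(f)}2-\frac{\|g-f\|^2}{16}.$$
Rounding with a uniform $u$ is unbiased and raises the expected score by at most $\delta^2/2$. ∎

**Lemma 14** *Each correction step makes at most $1+2\log K/\log(1+\theta)$ replacements. The gains $a_j=\Phi(g_{j-1})-\Phi(g_j)$ are nonnegative. For $1\le j\le k$, every weight $x$ and every $f\in\mathcal F_l$,*
$$\widehat L_x(g_{j-1})-\widehat L_x(f)\le a_j+\tau, \tag{6}$$
$$\|f-g_{j-1}\|^2/16\le a_j+\{\Phi(f)-\Phi(g_{j-1})\}/2+\tau, \tag{7}$$
$$\widehat L_x(g_j)-\widehat L_x(g_{j-1})\le\theta a_j+2\tau, \tag{8}$$
$$\|g_j-g_{j-1}\|^2/16\le(\theta+1/2)a_j+2\tau . \tag{9}$$

**Proof** The empty gate leaves a function unchanged, so $y=\Phi(g_{j-1})-\Phi(h)$ is nonnegative after selection. Each replacement raises $y$ above $(1+\theta)y+\tau$. Since $y\le\beta(1+\beta)=K^2\tau$ at all times, the bound on the number of replacements follows.

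Selection is optimal and correction only lowers $\Phi$. Thus $\Phi(g_j)\le\min_T\Phi(T(g_{j-1},f))$, and Lemma 13 gives (6) and (7). The stopping rule says that
$$\min_T\Phi(T(g_j,g_{j-1}))\ge\Phi(g_j)-\theta a_j-\tau .$$
Lemma 13 applied to the pair $(g_j,g_{j-1})$ gives (8) and (9). ∎

**Lemma 15** *Let $\hat g=[\widehat R]_l$, and let $g_k=g^{(l)}$ be the link fitted in band $l$. For every weight $x$,*
$$\widehat L_x(\hat g)\le\widehat L_x(g_k),\qquad\|\hat g-g_k\|^2\le8\{\Phi(g_k)-\Phi(\hat g)\}.$$

**Proof** Let $\widehat U_t$ be the empirical version of $U_t$, so that $\widehat L_x(g)=-\int_{I_l}\widehat U_t(g)x(t)\,dt$. Put $\nu=P_n+Q_n/\beta$. We follow the sequence $g_k,[h_l]_l,\dots,[h_m]_l=\hat g$.

*The splice that introduces band $l$.* There is none if $l=1$. Otherwise let $A$ be the selected set. The splice lowers $g_k$ to $\alpha$ outside $A$. For $t\in[\alpha,\beta)$, it removes $A_t=\{g_k>t\}\setminus A$ from the level set.

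The set $A\cup A_t$ is also a candidate, so $Q_n(A_t)\le\alpha P_n(A_t)$. Hence $\widehat U_t$ increases by
$$tP_n(A_t)-Q_n(A_t)\ge(t-\alpha)P_n(A_t)\ge(t-\alpha)\nu(A_t)/2 .$$

*A later splice $i>l$.* Let $A$ be the selected set. The splice raises $[h_{i-1}]_l$ to $\beta$ on $A$. For $t\in[\alpha,\beta)$, it adds $A_t=A\cap\{h_{i-1}\le t\}$ to the level set.

The set $A\setminus A_t$ is also a candidate, so $Q_n(A_t)\ge c_{i-1}P_n(A_t)\ge\beta P_n(A_t)$. Hence $\widehat U_t$ increases by
$$Q_n(A_t)-tP_n(A_t)\ge(\beta-t)Q_n(A_t)/\beta\ge(\beta-t)\nu(A_t)/2 .$$

In both cases no $\widehat L_x$ increases. Integrating over $t$ shows that a splice which changes the function by $v$ lowers $\Phi$ by at least $\|v\|^2/4$. The changes made by the later splices have disjoint supports, because a value raised to $\beta$ stays there. So $\|\hat g-g_k\|^2\le2\sum\|v\|^2$, which proves the second claim. ∎

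**Lemma 16** *Let $r_l=mc_l(1+c_l)\epsilon_n$. With probability at least $1-e^{-\gamma}$, for every band $l$, every weight $x$ and every $f\in\mathcal F_l$,*
$$(L_x-\widehat L_x)(\hat g)-(L_x-\widehat L_x)(f)\lesssim\|\hat g-f\|\sqrt{r_l}+r_l .$$

**Proof** We first count restrictions to a fixed set of $2n$ points.

- A member of $\mathcal F_l$ is determined by the indicators $\mathbb I\{e^D>c\}$, $c\in G'$. By Sauer's lemma, $\mathcal F_l$ has at most $(2n|G'|+1)^V$ restrictions.
- There are $(n+1)^K$ gates and at most $|G||G'|+1$ distinct rounded means.
- Each splice has at most $(mK+2)^{K+1}$ choices of $\mathcal U$.

Let $\mathcal G$ contain every function that the construction can produce from arbitrary networks, moves and sets $\mathcal U$, with the number of replacements bounded as in Lemma 14. This class does not depend on the data, and it contains $\widehat R$. The logarithm of its number of restrictions is $\lesssim m(V\log n+K\log^2n)$.

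For $g=[R]_l$ with $R\in\mathcal G$, for $f\in\mathcal F_l$, and for a threshold set $C$, define
$$\phi=\delta\sum_{c\in C}\big(\mathbb I\{g>c\}-\mathbb I\{f>c\}\big),\qquad\phi'=\delta\sum_{c\in C}c\,\big(\mathbb I\{g>c\}-\mathbb I\{f>c\}\big).$$
These functions obey the same counting bound. They satisfy $|\phi|\le\min\{|g-f|+\delta,\beta\}$ and $|\phi'|\le\beta|\phi|$.

Apply Lemma 17, after rescaling, to $\phi'$ under $P$ and to $-\phi$ under $Q$. Take a union bound over the bands. Since $K\log^2n/n\le2\epsilon_n$ and $K^{-2}\le\epsilon_n$, with probability at least $1-e^{-\gamma}$,
$$\begin{aligned}
(P-P_n)\phi'-(Q-Q_n)\phi&\lesssim\{(\beta+\sqrt\beta)\|g-f\|+(1+\beta)\delta\}\sqrt{m\epsilon_n}+r_l\\
&\lesssim\|g-f\|\sqrt{r_l}+r_l
\end{aligned}$$
for all these functions.

Now take $C=C_u$ and average over $u$. By (3), $E_u\phi=\int_f^gx$. Also by (3), $E_u\phi'$ differs from $\int_f^gt\,x(t)\,dt$ by at most $\beta^2/n\le r_l$. The claim follows. ∎

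**Proof of Theorem 6** The estimator uses $k$ networks in each band. Fix a band and $f\in\mathcal F_l$.

***Step 1: an empirical inequality.*** Put $\Lambda=\Phi(f)-\Phi(\hat g)+\tau$, and write it as
$$\Lambda=\{\Phi(f)-\Phi(g_1)+\tau\}+\sum_{j=2}^ka_j+\{\Phi(g_k)-\Phi(\hat g)\}. \tag{10}$$
The first term is nonnegative by (6) with $j=1$ and $x\equiv1$. The others are nonnegative by Lemmas 14 and 15. So some $j\in\{2,\dots,k\}$ has $a_j\le\Lambda/(k-1)$.

Use (6) at this index, (8) at the indices $j,\dots,k$, and Lemma 15. For every weight $x$, this gives
$$\widehat L_x(\hat g)-\widehat L_x(f)\le\Big(\frac1{k-1}+\theta\Big)\Lambda+2k\tau .$$
Since $\rho=1/(k-1)+2\theta$ and $\rho\le2$, it follows that
$$\widehat L_{x+\rho}(\hat g)-\widehat L_{x+\rho}(f)\le-\theta\Lambda+(2k+2)\tau . \tag{11}$$

***Step 2: passage to the population.*** Apply the triangle inequality along $f,g_1,\dots,g_k,\hat g$. Bound the first distance by (7) with $j=2$, the middle ones by (9), and the last by Lemma 15. In view of (10),
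$$\|\hat g-f\|^2\lesssim\Lambda+\tau .$$

Work on the event of Lemma 16 and apply it to the weight $(x+\rho)/3$. With (11) and $\tau\le r_l$, we get
$$L_{x+\rho}(\hat g)-L_{x+\rho}(f)\le-\theta\Lambda+C_1\big(\sqrt{\Lambda r_l}+r_l\big)\lesssim r_l ,$$
where $C_1$ depends only on $(k,\vartheta)$.

Rounding $[e^D]_l$ to $G'$ changes $L_{x+\rho}$ by at most $3\beta(1+\beta)/n$. Hence, for every $D\in\mathcal F$ and every weight $x$,
$$L_x(\hat g)-L_x([e^D]_l)\le\rho\lambda+C_2r_l,\qquad\lambda:=L_1([e^D]_l)-L_1(\hat g), \tag{12}$$
where $C_2$ depends only on $(k,\vartheta)$.

***Step 3: summation over the bands.*** Taking $x\equiv0$ in (12) gives $\lambda\ge-C_2r_l/\rho$. Let $\mathcal E_{\psi,l}$ denote the part of the integral (1) over $I_l$. Since $[R^*]_l$ minimizes $L_1$,
$$\sigma_l\lambda\le\sigma_l\{L_1([e^D]_l)-L_1([R^*]_l)\}\le\mathcal E_{\psi,l}(e^D).$$

On $I_l$, write $\psi''=\sigma_l+(\mu_l-\sigma_l)x$ for a weight $x$. By (12),
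$$\mathcal E_{\psi,l}(\widehat R)-\mathcal E_{\psi,l}(e^D)\le\{(\mu_l-\sigma_l)\rho-\sigma_l\}\lambda+C_2\mu_lr_l .$$
If $\lambda\ge0$, the first term on the right is at most $\{(\kappa-1)\rho-1\}_+\,\mathcal E_{\psi,l}(e^D)$. If $\lambda<0$, it is at most $\sigma_lC_2r_l/\rho$. Sum over $l$ and take the infimum over $D$. ∎

**Proof of Corollaries 7 and 10** With $m=\lceil10M\rceil$ geometric bands, $\log(c_l/c_{l-1})$ lies in $[2/11,1/5]$. So $\Psi_{\rm slow}\subset\Psi_\kappa$ with $\kappa=e^{2/5}<3/2$, and the leading constant in Theorem 6 is one. Also, $\mu_lc_l(1+c_l)$ is at most a universal multiple of $\int_{I_l}(1+r)\psi''(r)\,dr$. This proves Corollary 7.

For Corollary 10(a), the least-squares score differs from $\|R-R^*\|_P^2$ by a constant, and Theorem 6 applies with $\kappa=1$.

For (b), the logistic score is $P\log(1+R)+Q\log(1+1/R)$. Clipping $R$ to $[1/n,n]$ raises it by at most $2/n$. Clipping does not increase the pseudo dimension, and $\lceil10\log n\rceil\le n$ for $n\ge40$. Corollary 7 and Table 1 complete the proof. ∎

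**Proof of Proposition 9** Put
$$\lambda=\frac{\kappa-1}{\kappa+1},\qquad N=\lceil n^{1/3}\rceil,\qquad h=\frac{\lambda}{30N},\qquad u=\frac{\lambda h}{32}.$$
Let $X=e^Z$ be uniform on $[1/2,3/2]$ under $P$, and divide this interval into $N$ equal cells. For $s\in\{-1,1\}^N$, let $w(x)=s_j\sin\{2\pi N(x-1/2)\}$ on cell $j$, and let $w=0$ outside the interval. Define
$$R^*=X+hw(X),\qquad\psi_\pm''=1\pm\lambda w .$$
Both generators belong to $\Psi_\kappa$. The functions $X_\pm=(1\pm u)X$ are exponentials of members of $\mathcal F$.

By (1),
$$\mathcal B_{\psi_\pm}(X)-\mathcal B_{\psi_\pm}(X_\pm)=\int_0^uP\big[\{\pm hw(X)-vX\}\,X\,\psi_\pm''((1\pm v)X)\big]\,dv .$$
The terms $\pm hP[w(X)X]$ cancel when the two signs are averaged. We have $P[w(X)^2X]\ge1/4$ and $PX^2=13/12$, and $w$ is $2\pi N$-Lipschitz. So the average is at least
$$\int_0^u\{\lambda h(1/4-7Nv)-3v\}\,dv\ge\frac{\lambda^2h^2}{500}. \tag{13}$$

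Next, the average of $\mathcal B_{\psi_\pm}(\widetilde R)-\mathcal B_{\psi_\pm}(X)$ over the two signs is
$$\tfrac12\big(\|\widetilde R-R^*\|_P^2-\|X-R^*\|_P^2\big).$$
Draw $s$ uniformly. The posterior mean minimizes squared error, so the expectation of this quantity is at least
$$-\frac{h^2}{4N}\sum_jE\big(E[s_j\mid\text{data}]\big)^2 .$$

Conditioning also on the other signs can only increase each expectation in the sum. Let $p_\pm$ be the two resulting densities of the data. Using $R^*\ge1/4$ and the subadditivity of squared Hellinger distance, each expectation is at most
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{4nh^2}N\le\frac{4\lambda^2}{900}.$$

Adding (13), the expectation of $\mathcal B_{\psi_\pm}(\widetilde R)-\mathcal B_{\psi_\pm}(X_\pm)$, averaged over $s$ and the sign, is at least $\lambda^2h^2(1/500-1/900)$. Some choice of $s$ and sign attains this bound, which is of order $n^{-2/3}$. ∎

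## Appendix B. Supporting lemma

The following is Theorem 6 of Maurer and Pontil (2009), with their covering number bounded by the number of restrictions.

**Lemma 17 (Empirical Bernstein inequality)** *Let $n\ge16$ and $0<\eta<1$. Let $\mathcal H$ be a class of $[0,1]$-valued functions with at most $\Pi$ restrictions to any $2n$ points. Put $H=\log(10\Pi/\eta)$. For an i.i.d. sample of size $n$ from $P$, with probability at least $1-\eta$,*
$$(P-P_n)\phi\le\sqrt{\frac{18\,s_n^2(\phi)\,H}{n}}+\frac{15H}{n-1}\qquad\text{for all }\phi\in\mathcal H,$$
*where $s_n^2(\phi)$ is the sample variance of $\phi$.*
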